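\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\en}[1]{\|#1\|_{\square}}
\newcommand{\gaussbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_2}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}
\title{1-Step Majority-Logic Decoding of Binary Reed--Muller Codes up to Half the Minimum Distance with Quasi-Polynomially Many Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-step majority-logic decoder obtains each message symbol from a single majority vote over sums of received symbols. Ly and Soljanin gave such a decoder for the Reed--Muller code $\RM(r,m)$ that corrects $d_{\min}/4$ errors and $d_{\min}-1$ erasures. We prove that, for all $m\ge r+2$, there is a one-step decoder that corrects $d_{\min}/2-1$ errors, the most that any decoder can, and still corrects $d_{\min}-1$ erasures. Its number of votes is at most a fixed power of the number used by Ly and Soljanin. This is polynomial in the length for fixed $r$, and quasi-polynomial for all $r$. The decoder is not explicit, and its recovery sets may be repeated and need not be minimal. We also show that the Ly--Soljanin decoder itself, whose recovery sets are distinct and minimal, corrects $\lfloor0.307(d_{\min}-1)\rfloor$ errors. This exceeds $d_{\min}/4$ whenever $d_{\min}\ge32$.
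\end{abstract}

\section{Introduction}
In majority-logic decoding (MLD)~\cite{Reed,Massey}, a symbol is estimated several times, each time by summing the received word over a \emph{recovery set}, and the most frequent estimate is output. For the Reed--Muller (RM) code $\RM(r,m)$, of length $n=2^m$ and distance $d_{\min}=2^{m-r}$, Reed's algorithm~\cite{Reed} corrects $d_{\min}/2-1$ errors in $r+1$ consecutive rounds of voting. Chen~\cite{Chen} needed only two rounds when $r\le m/2$. One-step majority-logic decoding (1S-MLD) with overlapping recovery sets goes back to Rudolph~\cite{Rudolph}, and Rahman and Blake~\cite{RB} analyzed it for RM codes of low order.

If the number of votes is unrestricted, one step loses nothing. Rudolph and Robbins~\cite{RR} realized every decoding function of a binary $[n,k]$ linear code as a weighted majority of parity checks. On the binary symmetric channel, the optimal symbol-by-symbol rule of Hartmann and Rudolph~\cite{HR} is a vote with positive weights over all $2^{n-k}$ dual codewords. These general results bound the number of votes only exponentially. The question is thus how many errors can be corrected with few votes.

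The closest earlier result is due to Ly and Soljanin~\cite{LS}. For a message symbol of order $\ell$, their decoder takes
\begin{equation}\label{eq:N}
N_\ell=1+\gaussbinom{m-\ell}{r+1-\ell}=\Theta\bigl(2^{(r+1-\ell)(m-r-1)}\bigr)
\end{equation}
votes, and it corrects $d_{\min}/4$ errors and $d_{\min}-1$ erasures. They also state that $d_{\min}/4$ cannot be improved uniformly in $r$ and $m$. Remark~\ref{rem:limit} explains why that statement does not conflict with our results. Subsequent work has treated one-step decoding of codes from ovals~\cite{Oval}, random errors in locally recoverable codes~\cite{LSW}, and multi-step decoding of Coxeter codes~\cite{BGX}. We know of no earlier 1S-MLD for general RM codes that reaches half the distance with quasi-polynomially many votes.

\paragraph*{\textbf{Our contributions}}
Let $m\ge r+2$. For smaller $m$, the code corrects no errors.
\begin{itemize}
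\item \textbf{Half the minimum distance.} For an absolute constant $C$, there is a 1S-MLD with at most $N_\ell^{\,C}$ votes per symbol of order $\ell$ that corrects any $d_{\min}/2-1$ errors, and any $d_{\min}-1$ erasures (Theorem~\ref{thm:main}). Both radii are optimal. The majority is unweighted and no vote is complemented, but recovery sets may be repeated and need not be minimal. The proof is existential, and the constant $C$ is large.
\item \textbf{Minimal recovery sets.} The decoder of~\cite{LS}, unchanged, corrects $\lfloor0.307(d_{\min}-1)\rfloor$ errors. A list of only $O(d_{\min}\log n)$ of its recovery sets per symbol corrects $\lfloor0.3(d_{\min}-1)\rfloor$ errors (Theorem~\ref{thm:uniform}).
\end{itemize}
Table~\ref{tab} summarizes these results.

For the main theorem, we first construct a vote with weights of both signs. We then cancel the negative weights by adding a vote with positive weights, which may itself be wrong. The main task is to make the added vote negligible whenever it is wrong. For errors that are not concentrated on a flat, we do this with a small family of weightings of the recovery sets of~\cite{LS}, one of which favors the correct value (Theorem~\ref{thm:weights}). Errors concentrated on a flat are handled by local tests.

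Section~\ref{sec:not} fixes notation, and Section~\ref{sec:pre} collects background. Section~\ref{sec:flats} studies recovery sets obtained from flats. Section~\ref{sec:main} constructs the decoder, and Section~\ref{sec:con} lists open questions.

\begin{table}[t]
\caption{MLD algorithms for $\RM(r,m)$ with $m\ge r+2$}\label{tab}
\centering
\begin{tabular}{lccl}
Method & Errors corrected & Steps & Characteristics\\ \hline
Reed~\cite{Reed} & $d_{\min}/2-1$ & $r+1$ & Sequential\\
Chen~\cite{Chen} & $d_{\min}/2-1$ & 2 & Requires $r\le m/2$\\
General rules~\cite{RR,HR} & $d_{\min}/2-1$ & 1 & Up to $2^{n-k}$ weighted votes\\
Ly and Soljanin~\cite{LS} & $d_{\min}/4$ & 1 & $N_\ell$ minimal sets\\ \hline
Theorem~\ref{thm:uniform} & $\lfloor0.307(d_{\min}-1)\rfloor$ & 1 & The same $N_\ell$ sets\\
Theorem~\ref{thm:uniform} & $\lfloor0.3(d_{\min}-1)\rfloor$ & 1 & $O(d_{\min}\log n)$ minimal sets, sampled\\
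Theorem~\ref{thm:main} & $d_{\min}/2-1$ & 1 & $N_\ell^{O(1)}$ sets, not explicit, possibly non-minimal
\end{tabular}
\end{table}

\section{Basic Definitions and Notations}\label{sec:not}
We write $V=\F^m$, $n=2^m$ and $d=d_{\min}=2^{m-r}$, and we assume $m\ge r+2$. A \emph{$j$-flat} is a coset of a $j$-dimensional linear subspace of $V$. The Gaussian coefficient $\gaussbinom{m}{j}$ counts these subspaces and lies between $2^{j(m-j)}$ and $4\cdot2^{j(m-j)}$. Put
\[
H=(r+1)(m-r),\qquad L=2^{3H}.
\]
Then $m\le H$, there are at most $L$ flats of size $d$, and there are at most $L$ flats of size $d/2$. Implied constants never depend on $r$ or $m$.

Binary words are identified with their supports, and $\sd$ is the symmetric difference. The error patterns to be corrected form the family $\cE=\{E\subseteq V:|E|<d/2\}$. For $Z\subseteq V$, define
\[
w(Z)=\frac1d\min_W|Z\setminus W|,\qquad u(Z)=\frac1d\min_{U'}|Z\sd U'|,
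\]
where $W$ ranges over linear subspaces of size $d$, and $U'$ over flats of size $d/2$.

For $f:V\to\mathbb R$, let $\hat f(\alpha)=\sum_xf(x)(-1)^{\alpha\cdot x}$ and $(f*f)(z)=\sum_xf(x)f(x+z)$. The \emph{energy norm} is given by
\[
\en f^4=\sum_{x_1+x_2+x_3+x_4=0}f(x_1)f(x_2)f(x_3)f(x_4)=\frac1n\sum_\alpha\hat f(\alpha)^4 .
\]
Note that $\en{\one_Z}^4\le|Z|^3$.

For $v=(v_1,\dots,v_j)\in V^j$ and $\omega\in\F^j$, write $\omega v=\sum_i\omega_iv_i$. We write $\alpha\perp v$ if $\alpha\cdot v_i=0$ for all $i$. Random tuples are uniform in $V^j$, so they may be linearly dependent. The points $\omega v$ with $\omega\ne0$ are then uniform and pairwise independent. We say that $v$ \emph{avoids} $Z$ if none of these points lies in $Z$. Given $v_1,\dots,v_i$, the vector $v_{i+1}$ adds $2^i$ uniformly distributed points. A union bound at each step gives, when all factors are nonnegative,
\begin{equation}\label{eq:greedy}
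\Pr(v\text{ avoids }Z)\ge\prod_{i=0}^{j-1}\bigl(1-2^i|Z|/n\bigr).
\end{equation}
We use the values $\prod_{i\ge1}(1-2^{-i})>0.288$ and $\prod_{i\ge2}(1-2^{-i})>0.577$.

\section{Reed--Muller Codes Preliminaries}\label{sec:pre}
\subsection{Reed--Muller Codes}
The code $\RM(r,m)$ consists of the polynomial functions $c:V\to\F$ of degree at most $r$. The message symbols of order $\ell$ are the coefficients of the multilinear monomials of degree $\ell$. Every codeword satisfies $\sum_\omega c(x+\omega v)=0$ for all $x\in V$ and $v\in V^{r+1}$.

\begin{theorem}[{\cite{KT}, \cite[Chs.~13 and 15]{MS}}]\label{thm:KT}
In any binary RM code, a nonzero codeword of weight less than $3/2$ times the minimum distance has minimum weight, and its support is a flat.
\end{theorem}

For $E\subseteq V$ and a tuple $v$, we write
\[
y=(-1)^{\one_E},\qquad s_v=\prod_{\omega\ne0}y(\omega v),\qquad y_v(x)=\prod_\omega y(x+\omega v).
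\]
Let $\tau(E)=\Ex_{x\in V,\,v\in V^{r+1}}\,y_v(x)$ be the bias of the standard local test~\cite{AKKLR}. It is unchanged by adding a codeword to $E$. It is nonnegative, since it equals $\Ex_{v\in V^r}(\Ex_xy_v(x))^2$. A union bound gives $\tau(E)\ge1-4|E|/d$.

\begin{theorem}[{\cite[Thm.~1]{BKSSZ}}]\label{thm:test}
There is an absolute constant $c_0\in(0,1]$ such that, whenever $m\ge r+1$, every $E\subseteq V$ satisfies
\[
1-\tau(E)\ge c_0\min\{1,\ \mathrm{dist}(E,\RM(r,m))/d\}.
\]
\end{theorem}
The statement in~\cite{BKSSZ} conditions on $v$ being linearly independent. That event has probability above $0.288$, so only the constant changes.

\subsection{1-step Majority-logic Decoding}
A \emph{recovery set} for a message symbol is a set $T\subseteq V$ such that $\sum_{x\in T}c(x)$ equals that symbol for every codeword $c$. It is \emph{minimal} if no proper subset has this property. (Minimality is part of the definition in~\cite{LS}, but not here.) A 1S-MLD has a fixed list of recovery sets for each symbol, with repetitions allowed. It sums the received word over each set and outputs the majority value. Under the error pattern $E$, the vote of $T$ is correct exactly when
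\[
\chi_T(E):=(-1)^{|T\cap E|}=1 .
\]
An erasure pattern is corrected if some set in the list contains no erased coordinate.

It suffices to treat the constant term $c(0)$. Indeed, a symbol of order $\ell$ equals $\sum_{x\in S}c(x)$ for an $\ell$-dimensional coordinate subspace $S$. Summing $c$ over the cosets of $S$ gives a codeword of $\RM(r-\ell,m-\ell)$ on $V/S$ whose constant term is the symbol. This code also has distance $d$, and the summation does not increase the number of errors or erasures. Its recovery sets lift to unions of cosets. From now on, recovery sets refer to $c(0)$ unless a symbol is specified.

\subsection{Vote Forms}
Every real function $\Phi$ on the subsets of $V$ has a unique expansion $\Phi=\sum_T\lambda_T\chi_T$. We call $\Phi$ \emph{positive} if all $\lambda_T\ge0$. The norm $\|\Phi\|=\sum_T|\lambda_T|$ is submultiplicative and bounds $|\Phi|$. A $[-1,1]$-valued function of $j$ parities $\chi_T$ has norm at most $2^j$.

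We call $\Phi$ a \emph{vote form} if $\Phi(E\sd c)=(-1)^{c(0)}\Phi(E)$ for all $E$ and all codewords $c$. Equivalently, $\lambda_T\ne0$ only for recovery sets $T$. We call $\Phi$ a \emph{check form} if $\Phi(E\sd c)=\Phi(E)$ instead. The product of two vote forms is a check form, and the product of a check form and a vote form is a vote form. For example, $\tau$ is a positive check form of norm $1$.

The following sampling argument is standard for threshold circuits~\cite{BSm}.

\begin{lemma}\label{lem:sample}
Let $\Phi\ne0$ be a positive vote form and $\gamma>0$. Suppose that $\Phi(E)\ge\gamma\|\Phi\|$ for all $E$ in a nonempty family $\mathcal F$. Then some list of $\lceil2\gamma^{-2}\ln(2|\mathcal F|)\rceil$ sets $T$, all with $\lambda_T>0$, has a correct strict majority for every $E\in\mathcal F$.
\end{lemma}
\begin{proof}
Draw $N$ sets independently with probabilities $\lambda_T/\|\Phi\|$. By Hoeffding's inequality, the majority fails for a given $E$ with probability at most $e^{-N\gamma^2/2}$. Take a union bound over $\mathcal F$.
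\end{proof}

\section{Recovery Sets Obtained from Flats}\label{sec:flats}
\subsection{Uniform Weights}
For $c(0)$, the decoder of~\cite{LS} uses the set $\{0\}$ and the sets $F\setminus\{0\}$, where $F$ ranges over the $(r+1)$-dimensional subspaces. Its sets for the other symbols are the lifts described above.

\begin{theorem}[Minimal Recovery Sets]\label{thm:uniform}
For $m\ge r+2$, the decoder of~\cite{LS} corrects $\lfloor0.307(d-1)\rfloor$ errors. For each message symbol, some list of $O(d\log n)$ of its recovery sets corrects $\lfloor0.3(d-1)\rfloor$ errors.
\end{theorem}
\begin{proof}
Let $t'=|E\setminus\{0\}|$. Build a uniform $F$ one dimension at a time. A subspace of dimension $i$ is extended by one of its $2^{m-i}-1$ nontrivial cosets, of which at most $t'$ meet $E$. So the fraction of sets $F\setminus\{0\}$ disjoint from $E$ is at least
\[
p(t')=\prod_{j=0}^r\Bigl(1-\frac{t'}{2^jd-1}\Bigr).
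\]
For $t\le x(d-1)$ with $0\le x\le1$, we have
\[
p(t)\ge\prod_{j\ge0}(1-2^{-j}x)\ge(1-x/32)\prod_{j=0}^5(1-2^{-j}x).
\]
The right side exceeds $0.501$ at $x=0.307$ and exceeds $0.51$ at $x=0.3$.

Let $|E|\le t=\lfloor0.307(d-1)\rfloor$. If $0\notin E$, then the vote of $\{0\}$ and most of the other votes are correct. If $0\in E$, then $t'\le t-1$. The product of the factors of $p(t)$ with $j\ge1$ exceeds $1/2$, so $p(t')>\frac12+\frac1{2(d-1)}$. Since $N_0-1\ge d-1$, more than $N_0/2$ votes are correct.

For the second claim, apply Lemma~\ref{lem:sample} to $\Ex_F\chi_{F\setminus\{0\}}$ with $\gamma=0.02$ and $|\mathcal F|\le n^d$.
\end{proof}

\begin{remark}\label{rem:limit}
The limitation in~\cite[Prop.~1]{LS} is proved by taking $m=r+1$, where $d=2$. It does not exclude a radius, such as $d/2-1$, that vanishes there. Moreover, the underlying inequality $t\le(n-1)/(2(d^\perp-1))$ concerns pairwise disjoint recovery sets, and it fails for overlapping ones. For $\RM(3,8)$ it reads $t\le8.5$, whereas Theorem~\ref{thm:uniform} gives $9$ errors.
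\end{remark}

\begin{exmp}
The decoder of~\cite{LS} does not reach half the distance when $r\ge1$ and $d\ge8$. Let $E=U\setminus\{0\}$ for a subspace $U$ of size $d/2$. The vote of $F\setminus\{0\}$ is correct exactly when $F\cap U=\{0\}$. This has probability $p(d/2-1)\le\frac47\cdot\frac45$. Since $N_0\ge36$, the majority is wrong.
\end{exmp}

We therefore reweight these sets. Assume $r\ge1$ in all lemmas and intermediate results below. For $g:V^{r+1}\to[-1,1]$, define the vote form
\[
B_g(E)=\Ex_{v\in V^{r+1}}\,g(v)s_v,
\]
and write $B$ for the case $g\equiv1$. The form $B$ is positive and has norm $1$. Its coefficients dominate those of every $B_g$ in absolute value. By a union bound and by~\eqref{eq:greedy}, respectively,
\begin{equation}\label{eq:B}
B(E)\ge1-4|E|/d\ \text{ for all }E,\qquad B(E)\ge-0.43\ \text{ for }E\in\cE .
\end{equation}

\subsection{Approximate Transversals}
By the Bose--Burton theorem~\cite{BB}, the smallest sets meeting every $F\setminus\{0\}$ are the subspaces of size $d$ with the origin removed. We need a stable version of this fact.

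\begin{lemma}\label{lem:stab}
Let $0<\kappa\le0.01$ and $\kappa'=2^{-13}\kappa$. Suppose that $d/4\le|Z|\le d$ and $w(Z)\ge\kappa$. Call $v\in V^{r-1}$ \emph{good} if it avoids $Z$ and every nonzero $\alpha\perp v$ satisfies $|Z\setminus\alpha^\perp|>\kappa'd$. Then:
\begin{enumerate}
\item[(a)] $v$ is good with probability at least $\min\{0.28,\ 0.57-|Z|/(2d)\}$;
\item[(b)] if $|Z|=d$, a random tuple in $V^{r+1}$ avoids $Z$ with probability at least $\kappa'/120$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The tuple $v$ fails to avoid $Z$ with probability at most $|Z|/(2d)$. Put $\rho(\alpha)=|Z\setminus\alpha^\perp|$ and $S_j=\{\alpha:\rho(\alpha)\le2^j\kappa'd\}$. A given $\alpha\ne0$ satisfies $\alpha\perp v$ with probability $2^{1-r}$. If $|S_0|\le2^r/5$, a union bound therefore proves (a). Assume that $|S_0|>2^r/5$.

For $\alpha\in S_{11}$ we have $\hat\one_Z(\alpha)=|Z|-2\rho(\alpha)\ge|Z|/2$. Parseval's identity gives $|S_{11}|\le4n/|Z|\le16\cdot2^r$. Since $1.5^{11}>80$, some $j\le10$ has $|S_{j+1}|<1.5|S_j|$. The function $\rho$ is subadditive, so $\Gamma=S_j+S_j$ satisfies $S_0\subseteq\Gamma\subseteq S_{j+1}$.

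Freiman's classical argument (see~\cite{TV}) shows that $\Gamma$ is a subspace. For $a,b\in S_j$, the sets $a+S_j$ and $b+S_j$ lie in $\Gamma$, so they share more than $|S_j|/2$ elements. Hence $|S_j\cap(S_j+\alpha)|>|S_j|/2$ for each $\alpha\in\Gamma$. For $\alpha,\alpha'\in\Gamma$, these two subsets of $S_j$ intersect, which gives $\alpha+\alpha'\in\Gamma$.

Let $A=\Gamma^\perp$. Then $|Z\setminus A|=2\,\Ex_{\alpha\in\Gamma}\rho(\alpha)\le\kappa d/2$. As $w(Z)\ge\kappa$, this forces $\dim\Gamma\le r-1$. The event that no nonzero $\alpha\in\Gamma$ has $\alpha\perp v$ has probability $\prod_{i=r-\dim\Gamma}^{r-1}(1-2^{-i})$. If $\dim\Gamma\le r-2$, this exceeds $0.577$, and (a) follows. If $\dim\Gamma=r-1$, it exceeds $0.288$. On this event $v$ is then a basis of $V/A$, so it avoids $A$. It fails to avoid $Z\setminus A$ with probability at most $\kappa/4$, and (a) follows again.

(b) By (a), $v\in V^{r-1}$ is good with probability at least $0.07$. Fix a good $v$. The set $\bar Z=Z+\mathrm{span}(v)$ has density $\zeta\le1/2$. Put $z_\alpha=\hat\one_{\bar Z}(\alpha)/n$, which vanishes unless $\alpha\perp v$. For nonzero $\alpha\perp v$,
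\[
z_\alpha\le2^{r-1}|Z\cap\alpha^\perp|/n\le(1-\kappa')/2 .
\]
Also $\sum_{\alpha\ne0}z_\alpha^2=\zeta(1-\zeta)\le1/4$. For uniform $x,x'\in V$, it follows that
\[
\Pr(x,\,x',\,x+x'\notin\bar Z)=(1-\zeta)^3-\sum_{\alpha\ne0}z_\alpha^3\ge\kappa'/8 .
\]
On this event, the tuple $(v,x,x')$ avoids $Z$.
\end{proof}

\subsection{A Small Family of Weights}
We next show that error patterns fall into few classes in the energy norm. The tool is the following consequence of the Balog--Szemer\'edi--Gowers theorem and Ruzsa's theorem.

\begin{theorem}[\cite{BSz,Gowers,Ruzsa}]\label{thm:BSG}
For every $\theta>0$ there is $c>0$ with the following property. If $X\subseteq\F^m$ is nonempty and $\en{\one_X}^4\ge\theta|X|^3$, then some flat $A$ has $|A|\le|X|$ and $|X\cap A|\ge c|X|$.
\end{theorem}
Those theorems give a flat of size $O_\theta(|X|)$, which we split into cosets to obtain $|A|\le|X|$. Iterating them to decompose a set, as we do next, is a known technique; see, e.g.,~\cite{GS}.

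\begin{lemma}\label{lem:net}
For every $\xi>0$, the family $\cE$ can be partitioned into $2^{O_\xi(H)}$ classes such that any two sets $E,E'$ in one class satisfy $|E|=|E'|$ and $\en{\one_E-\one_{E'}}\le\xi d^{3/4}$.
\end{lemma}
\begin{proof}
Start with $X=E$. If $\en{\one_X}>\xi d^{3/4}/4$, then $|X|=\Omega_\xi(d)$, and Theorem~\ref{thm:BSG} gives a flat containing $\Omega_\xi(d)$ points of $X$. Enlarge this flat to size $d$, remove its points from $X$, and repeat. After at most $J=J(\xi)$ rounds, $E$ is partitioned into pieces $E_i\subseteq A_i$, where each $A_i$ is a flat of size $d$, and a remainder of norm at most $\xi d^{3/4}/4$.

Fix an affine identification of each flat of size $d$ with $\F^{m-r}$. It preserves the energy norm. Choose $\theta>0$ with $J(4\theta^2)^{1/4}\le\xi/2$. Record $|E|$, the flats $A_i$, and the Fourier coefficients of each $\one_{E_i}$ on $\F^{m-r}$, rounded toward zero to multiples of $\theta d$. By Parseval's identity, each piece has at most $\theta^{-2}$ nonzero rounded coefficients. So there are $2^{O_\xi(H)}$ possible records.

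Suppose that $E$ and $E'$ have the same record, and let $f=\one_{E_i}-\one_{E'_i}$. Its Fourier coefficients on $\F^{m-r}$ have magnitude at most $2\theta d$. Hence $\en f^4\le4\theta^2d^2\sum_xf(x)^2\le4\theta^2d^3$. The triangle inequality over the pieces and the two remainders completes the proof.
\end{proof}

\begin{theorem}[Few Weightings Suffice]\label{thm:weights}
For every $\kappa\in(0,0.01]$ there is $\eta\in(0,0.1]$ such that the following holds for all $r\ge1$ and $m\ge r+2$. There is a family $\mathcal H$ of $2^{O_\kappa(H)}$ functions $h:V^{r+1}\to[0,1]$ such that every $E\in\cE$ with $w(E)\ge\kappa$ has $B_h(E)\ge2\eta$ for some $h\in\mathcal H$.
\end{theorem}
\begin{proof}
We find one function $h$ for each class of Lemma~\ref{lem:net}. Step 1 replaces a class by a distribution. Step 2 proves a decoupling estimate. Steps 3 and 4 construct $h$ in two complementary cases.

\step{Step 1 (Minimax).}
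It suffices to prove the following claim for some $\xi=\xi(\kappa)>0$. Let $\pi$ be a distribution on sets $E\in\cE$ of a common size, with $w(E)\ge\kappa$, whose indicators are pairwise within $\xi d^{3/4}$ in the energy norm. Then $\Ex_\pi B_h(E)\ge\xi$ for some $h:V^{r+1}\to[0,1]$. Indeed, $B_h$ is linear in $h$, so the minimax theorem then gives a single $h$ with $B_h(E)\ge\xi$ for all members of a class that have $w(E)\ge\kappa$.

Suppose that the claim fails for every $\xi$. Take a sequence of counterexamples $(r,m,\pi)$ with $\xi\to0$, and let $o(1)$ refer to this sequence. Put $q=\Ex_\pi\one_E$. For $E$ in the support of $\pi$, the function $f=\one_E-q$ has $\hat f(0)=0$ and $\en f\le\xi d^{3/4}$. For $v\in V^r$, define
\[
\beta_E(v)=\Ex_xy_v(x),\quad\bar\beta=\Ex_\pi\beta_E,\quad
X_E(v)=\sum_{\omega\ne0}\one_E(\omega v),\quad X_q(v)=\sum_{\omega\ne0}q(\omega v).
\]
A union bound gives $\beta_E(v)\ge1-2|E|/d>0$ for every $v$. Both $X_E$ and $X_q$ have mean $\mu=(2^r-1)|E|/n\le1/2$. Pairwise independence gives $\Ex X_E^2\le\mu+\mu^2\le3/4$. If $h$ depends only on its first $r$ arguments, then
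\begin{equation}\label{eq:Bh}
B_h(E)=\Ex_{v\in V^r}\bigl[h\,(-1)^{X_E}\beta_E\bigr].
\end{equation}
After passing to a subsequence, the law of $\beta_E(v)$, for $E\sim\pi$ and uniform $v$, converges weakly to a law $\nu$ on $[0,1]$.

\step{Step 2 (Decoupling).}
For each fixed continuous $\phi:[0,1]\to\mathbb R$, we claim that, uniformly over $E$ in the support of $\pi$,
\begin{equation}\label{eq:dec}
\Ex_v\bigl[\phi(\bar\beta)\,\beta_E\,(X_E-X_q)\bigr]=o(1).
\end{equation}
Since $\Ex|X_E-X_q|\le1$, uniform approximation reduces this to monomials $\phi$. After expanding $\bar\beta$, it is enough to bound $\Ex_v[\Psi(X_E-X_q)]$ for an arbitrary product $\Psi=\beta_{E_0}\cdots\beta_{E_j}$.

The function $\Psi$ is invariant under invertible linear substitutions of $v_1,\dots,v_r$. So the expectation equals $(2^r-1)\Ex_v[\Psi f(v_r)]$. Fix $v'=(v_1,\dots,v_{r-1})$. Then
\[
\beta_E(v',v_r)=\sum_{\alpha\perp v'}\bigl(\hat y_{v'}(\alpha)/n\bigr)^2(-1)^{\alpha\cdot v_r}
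\]
is a convex combination of characters with $\alpha\perp v'$. This holds for each $E_i$, and hence for $\Psi$. Using $\hat f(0)=0$, we bound the absolute value of the expectation by
\[
\frac1d\,\Ex_{v'}\max_{\alpha\perp v'}|\hat f(\alpha)|
\le\frac1d\Bigl(2^{1-r}\sum_\alpha\hat f(\alpha)^4\Bigr)^{1/4}
=\frac{(2d)^{1/4}}d\en f\le2^{1/4}\xi .
\]
This proves~\eqref{eq:dec}.

\step{Step 3 (No Atom at Zero).}
Suppose that $\nu(\{0\})=0$. Choose constants $\eta_1,\eta_2\in(0,1)$ such that, eventually,
\[
\Pr(\beta_E<\eta_1)\le1/1200,\qquad\Pr(\beta_E<2\eta_2)\le\eta_1/40 .
\]
If $\bar\beta(v)<\eta_2$, then $\beta_E(v)<2\eta_2$ with $\pi$-probability at least $1/2$. Thus $\Pr(\bar\beta<\eta_2)\le\eta_1/20$. Take $h=\min\{1,\eta_2/\bar\beta\}$, which lies in $[\eta_2,1]$.

Write $(-1)^{X_E}=1-2X_E+\Delta$. Then $0\le\Delta\le2X_E$, so $\Ex\Delta^2\le3$. By~\eqref{eq:greedy}, $\Pr(X_E=0)\ge0.577$, so $\Ex\Delta\ge0.15-(1-2\mu)$. We now average over both $E$ and $v$. By~\eqref{eq:dec} and the identity $h\bar\beta=\min\{\bar\beta,\eta_2\}$,
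\[
\Ex[h\beta_E(1-2X_E)]=\Ex[h\bar\beta(1-2X_q)]+o(1)\ge\eta_2(1-2\mu-\eta_1/20)-o(1).
\]
By the Cauchy--Schwarz inequality,
\[
\Ex[h\beta_E\Delta]\ge\eta_1\eta_2\Bigl(\Ex\Delta-\sqrt{3/1200}\Bigr)\ge\eta_1\eta_2\bigl(0.1-(1-2\mu)\bigr).
\]
Adding these in~\eqref{eq:Bh} gives $\Ex_\pi B_h\ge\eta_1\eta_2/20-o(1)$, a contradiction.

\step{Step 4 (An Atom at Zero).}
Suppose that $\nu(\{0\})=\rho>0$. Then there is $\delta=o(1)$ such that, eventually, $\Pr(\beta_E<\delta)\ge\rho/2$. On this event $v$ is linearly independent, since otherwise $\beta_E=1$. Moreover, more than $(1-\delta)d/2>|E|-\delta d/2$ cosets of its span meet $E$ in an odd number of points. Put $Y_x=\sum_{\omega\ne0}\one_E(x+\omega v)$. It follows that at most $\delta d$ points $x\in E$ have $Y_x\ne0$.

Pairwise independence gives $\Ex\sum_{x\in E}Y_x^2\le d$. So $\sum_{x\in E}Y_x^2\le4d/\rho$ except with probability $\rho/4$. By the Cauchy--Schwarz inequality, with probability at least $\rho/4$,
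\[
\sum_{\omega\ne0}(\one_E*\one_E)(\omega v)=\sum_{x\in E}Y_x\le d\sqrt{4\delta/\rho}=o(d).
\]
The function $D=\one_E*\one_E-q*q$ has sum zero, and
\[
\sum_xD(x)^2=\frac1n\sum_\alpha\hat f(\alpha)^2\bigl(\hat\one_E(\alpha)+\hat q(\alpha)\bigr)^2\le\en f^2\,\en{\one_E+q}^2\le4\xi^2d^3 .
\]
Thus $\sum_{\omega\ne0}D(\omega v)$ has mean zero and variance at most $4\xi^2d^2$. By Chebyshev's inequality, some $r$-dimensional subspace $G$ therefore satisfies $\sum_{z\in G\setminus\{0\}}(q*q)(z)=o(d)$.

Form a set $Z$ of size $d$ by choosing a point maximizing $q$ in each coset of $G$. A coset with total mass $\sigma$ and maximum $\sigma_0$ contributes at least $\sigma(\sigma-\sigma_0)\ge(\sigma-\sigma_0)^2$ to the last sum. Applying the Cauchy--Schwarz inequality over the $d$ cosets gives
\[
\Ex_\pi|E\setminus Z|=\sum_{x\notin Z}q(x)=o(d).
\]
In particular, $w(Z)\ge\kappa/2$ eventually. Let $h$ be the indicator that a tuple in $V^{r+1}$ avoids $Z$. By Lemma~\ref{lem:stab}(b), $\Ex h$ is bounded away from zero. A union bound gives $B_h(E)\ge\Ex h-4|E\setminus Z|/d$. So $\Ex_\pi B_h$ is bounded away from zero, again a contradiction.
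\end{proof}

\section{One-step Majority-logic Decoding up to Half the Distance}\label{sec:main}
We first construct two vote forms for errors concentrated on a flat. We use them to build a decoder with weights of both signs, and then remove the negative weights. For $E\in\cE$ we abbreviate $u=u(E)$ and $w=w(E)$. Note that $u<1$. We use $1-x\ge e^{-2x}$ for $0\le x\le1/2$ without comment.

\subsection{Errors Concentrated on a Flat}
\begin{lemma}\label{lem:omega}
For each integer $K\ge1$ there is a positive vote form $\Omega_K$ with $\|\Omega_K\|\le L$ such that every $E\in\cE$ satisfies
\[
\Omega_K(E)\ge\one[w\le\tfrac1{16}]\,\frac{e^{-16wK}}d-Le^{-c_0uK/16}.
\]
\end{lemma}
\begin{proof}
For each subspace $W$ of size $d$, we define a vote and a test. Put $X=E\setminus W$ and $\epsilon=|X|/d$.

\step{Step 1 (The Vote).}
Let $G$ be a uniform linear complement of $W$, and let $v$ be a basis of $G$. Put $\beta=\Ex_xy_v(x)$ and $Q_W(E)=\Ex_G[s_v\beta]$. This is a positive vote form of norm $1$. We claim that $Q_W(E)\ge1/d$ if $\epsilon\le1/8$.

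Put $b=1-2|E|/d\ge2/d$. We have $\beta=1-2\iota/d$, where $\iota$ counts the cosets of $G$ that meet $E$ in an odd number of points. Each coset contains one point of $W$, so $\iota\ge|E|-2|X|$ and $\beta\le b+4\epsilon$. Each point outside $W$ lies in $G$ with probability $1/d$, so $\Pr(s_v=-1)\le\epsilon$.

For $x\in X$, the coset $x+G$ contains a point of $E\cap W$ and no other point of $X$ with probability at least $(|E\cap W|-|X|)/d=(1-b)/2-2\epsilon$. Each such coset contributes $2$ to $|E|-\iota$. Therefore
\[
Q_W(E)\ge b+4\epsilon\Bigl(\frac{1-b}2-2\epsilon\Bigr)-2\epsilon(b+4\epsilon)=b(1-4\epsilon)+2\epsilon(1-8\epsilon)\ge\frac1d .
\]

\step{Step 2 (The Test).}
For nonzero $\alpha\in W^\perp$, let $A_\alpha=\{x:\alpha\cdot x=1\}$. Let $\tau_\alpha$ be the test $\tau$ for the code $\RM(r,m-1)$ on $A_\alpha$, which has distance $d/2$. Let $\tau_W$ be the average of the $\tau_\alpha$. It is a positive check form of norm $1$ with nonnegative values. Since $A_\alpha$ is disjoint from $W$, a union bound gives $\tau_W(E)\ge1-8\epsilon$.

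Let $\delta_\alpha$ be the distance from $E\cap A_\alpha$ to the code on $A_\alpha$. We claim that $\delta_\alpha\ge(u/2)|E\cap A_\alpha|$. This is clear if $\delta_\alpha\ge d/4$, or if zero is a nearest codeword. Otherwise, a nearest codeword is nonzero and has weight below $3d/4$. By Theorem~\ref{thm:KT}, it is a flat $U'$ of size $d/2$. Then $|E\cap A_\alpha|\ge d/2-\delta_\alpha$, so $|E\setminus A_\alpha|\le\delta_\alpha$. Hence $ud\le|E\sd U'|\le2\delta_\alpha$, which proves the claim.

Each point of $X$ lies in at least half of the $A_\alpha$. Theorem~\ref{thm:test} now gives
\[
1-\tau_W(E)\ge\frac{2c_0}d\,\Ex_\alpha\delta_\alpha\ge\frac{c_0u\epsilon}2 .
\]

\step{Step 3 (Summation).}
Put $\Omega_K=\sum_W\tau_W^KQ_W$. Terms with $\epsilon\le1/8$ are nonnegative. Every other term has magnitude at most $e^{-c_0uK/16}$. If $w\le1/16$, a subspace with $\epsilon=w$ contributes at least $e^{-16wK}/d$.
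\end{proof}

\begin{lemma}\label{lem:theta}
For each integer $K\ge1$ there is a vote form $\Theta_K$, with $\|\Theta_K\|\le2^{O(H)}$ uniformly in $K$, such that every $E\in\cE$ satisfies
\[
\Theta_K(E)\ge\one[u\le\tfrac1{16}]\,\frac{e^{-8uK}}2-L^2e^{-c_0K/16}.
\]
\end{lemma}
\begin{proof}
Choose an odd $j=O(m)$ with $3ne^{-j/8}\le1/2$. For $x\in V$, let $M_x(E)$ be the expected majority of $j$ independent signs $\prod_{\omega\ne0}y(x+\omega v)$, where $v\in V^{r+2}$. Then $\|M_x\|\le2^j$, and adding a codeword $c$ multiplies $M_x$ by $(-1)^{c(x)}$. For each subspace $U$ of size $d/2$, define the vote form
\[
\Lambda_U=M_0\sum_{x\in V}(-1)^{\one_U(x)}\,\frac{1-y(x)M_x}2 .
\]
It satisfies $|\Lambda_U|\le n$ and $\|\Lambda_U\|\le n4^j$.

We claim that $\Lambda_U(E)\ge1/2$ if $E\sd U=c\sd Y$ for a codeword $c$ and a set $Y$ with $|Y|\le d/16$. The word $U'=U\sd c=E\sd Y$ lies in $\RM(r+1,m)$, is nonzero, and has weight below $3d/4$. By Theorem~\ref{thm:KT}, it is a flat of size $d/2$. Either $c=0$ and $U'=U$, or $|c|\ge d$ and $U'\cap U=\varnothing$.

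Each sign used in $M_x$ differs from $(-1)^{\one_{U'}(x)}$ with probability at most $2^{r+2}|Y|/n\le1/4$. By Hoeffding's inequality, $M_x$ is within $2e^{-j/8}$ of that value. Hence $\Lambda_U(E)$ is within $1/2$ of
\[
(-1)^{\one_{U'}(0)}\bigl(|Y\setminus U|-|Y\cap U|\bigr).
\]
Both when $U'=U$ and when $U'\cap U=\varnothing$, this is at least $|Y\cap U'|-|Y\setminus U'|=d/2-|E|\ge1$. The claim follows.

Put $\Theta_K(E)=\sum_U\tau(E\sd U)^K\Lambda_U(E)$. The check form $E\mapsto\tau(E\sd U)$ has norm $1$, which gives the norm bound. Terms covered by the claim are nonnegative. By Theorem~\ref{thm:test}, every other term has magnitude at most $ne^{-c_0K/16}$. If $u\le1/16$, let $U$ be the subspace parallel to a flat $U'$ with $|E\sd U'|=ud$. Then $U\sd U'$ is a codeword, so the claim applies and $\tau(E\sd U)\ge1-4u\ge e^{-8u}$.
\end{proof}

\subsection{A Decoder with Weights of Both Signs}
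\begin{lemma}\label{lem:far}
For each $\kappa\in(0,0.01]$ there is a vote form $P_1$ with $|P_1|\le1$ and $\|P_1\|\le2^{O_\kappa(m)}$ such that $P_1(E)\ge0.02$ for all $E\in\cE$ with $w\ge\kappa$.
\end{lemma}
\begin{proof}
Let $\kappa'=2^{-13}\kappa$. Draw $v\in V^{r-1}$ and $x_1,\dots,x_j\in V$ uniformly and independently, and put
\[
z_\alpha=\frac{s_v}j\sum_{i=1}^jy_v(x_i)(-1)^{\alpha\cdot x_i},\qquad
\psi=\one\Bigl[\max_\alpha z_\alpha\ge\tfrac{1-\kappa'}2\Bigr]-\one\Bigl[\min_\alpha z_\alpha\le-\tfrac{1-\kappa'}2\Bigr].
\]
For a codeword $c$, the function $x\mapsto\sum_\omega c(x+\omega v)$ is affine. So adding $c$ multiplies $s_vy_v(x)$ by $(-1)^{c(0)+\alpha_0\cdot x}$ for some $\alpha_0$, and it multiplies $\psi$ by $(-1)^{c(0)}$. Thus $P_1=\Ex\psi$ is a vote form of norm at most $2^j$.

Choose $j=O_\kappa(m)$ so that, with probability at least $0.999$, every $z_\alpha$ is within $\kappa'/2$ of $s_v\hat y_v(\alpha)/n$. Assume that this event occurs. Since $\hat y_v(0)/n\ge1-|E|/d>1/2$, we have $s_v\psi\in\{0,1\}$. The value $0$ requires $\hat y_v(\alpha)/n\le-1/2+\kappa'$ for some $\alpha$. Such an $\alpha$ is nonzero and satisfies $\alpha\perp v$, so
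\[
\hat y_v(\alpha)/n\ge-2\Pr_x\bigl(x\in\alpha^\perp,\ y_v(x)=-1\bigr)\ge-|E\cap\alpha^\perp|/d .
\]
The value $0$ therefore requires $|E|\ge d/4$ and $|E\setminus\alpha^\perp|\le\kappa'd$.

Consequently, $\psi=1$ if $|E|<d/4$ and $v$ avoids $E$, or if $|E|\ge d/4$ and $v$ is good for $E$. In both cases the condition on $v$ has probability at least $0.28$, by a union bound or by Lemma~\ref{lem:stab}(a). On the other hand, $\psi=-1$ requires that $v$ not avoid $E$, which has probability at most $1/4$. Hence $P_1(E)\ge0.28-0.25-0.002\ge0.02$.
\end{proof}

\begin{proposition}\label{prop:signed}
There is a vote form $P$ with $\|P\|=1$ such that $P(E)\ge2^{-O(H)}$ for all $E\in\cE$.
\end{proposition}
\begin{proof}
Let $b=\lceil48/c_0\rceil$, $a=\lceil512b/c_0\rceil$ and $\kappa=1/(32a)$. Choose an integer $K=O(H)$ with $e^{K/2}\ge1000L^2$. With $P_1$ from Lemma~\ref{lem:far}, consider
\[
P_1+e^K\Omega_{aK}+e^{2K}\Theta_{bK}.
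\]
Its norm is $2^{O(H)}$, so it suffices to show that it is at least $0.01$ on $\cE$. By Lemma~\ref{lem:theta}, the third term is always at least $-0.001$.

If $u\le1/(16b)$, the third term is at least $e^{3K/2}/2-0.001$, while the first two sum to at least $-1-Le^K$. This proves the bound in that case. If $u>1/(16b)$, the second term is at least $-0.001$ by Lemma~\ref{lem:omega}. Then either $w\le\kappa$ and the second term is at least $e^{K/2}/d-0.001\ge2$, or $w>\kappa$ and $P_1\ge0.02$.
\end{proof}

\subsection{Removing the Negative Weights}
\begin{theorem}[Optimal Error and Erasure Correction]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $r\ge0$ and $m\ge r+2$. Each message symbol of order $\ell$ of $\RM(r,m)$ has a list of at most $N_\ell^{\,C}$ recovery sets, possibly repeated and not necessarily minimal, such that:
\begin{enumerate}
\item[(a)] under every pattern of at most $d_{\min}/2-1$ errors, more than half of the votes are correct;
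\item[(b)] under every pattern of at most $d_{\min}-1$ erasures, some set contains no erased coordinate.
\end{enumerate}
\end{theorem}
\begin{proof}
The reduction in Section~\ref{sec:pre} preserves $d$ and $N_\ell$, so we may assume $\ell=0$. If then $r=0$, the $d$ singletons suffice. Let $r\ge1$. We define a positive vote form (Step 1), bound it below on $\cE$ (Step 2), and sample from it (Step 3).

\step{Step 1 (The Positive Form).}
Fix the absolute constants $a=\lceil640/c_0\rceil$ and $\kappa=1/(200a)$. Take $\eta$ and $\mathcal H$ from Theorem~\ref{thm:weights}. Let $\mathcal G$ consist of the following functions on $V^{r+1}$:
\[
2h-1\quad(h\in\mathcal H),\qquad\quad
g_{U'}(v)=\prod_{\omega\ne0}(-1)^{\one_{U'}(\omega v)}\quad(U'\text{ a flat of size }d/2).
\]
Thus $|\mathcal G|\le2^{O(H)}$. Define the check forms
\[
R=\frac{1+B^2}2,\qquad R_g=\frac{1+B_g^2}2\quad(g\in\mathcal G).
\]
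Take $P$ from Proposition~\ref{prop:signed}, and obtain $P^+$ by replacing its coefficients with their absolute values. For $M=C_1H$, where $C_1$ is a sufficiently large absolute integer, put
\[
\Phi=\underbrace{R^M\Bigl(B+\frac\eta2P^+\Bigr)}_{\Phi_1}
+\underbrace{\frac\eta{2|\mathcal G|}\sum_{g\in\mathcal G}R_g^MP}_{\Phi_2}
+\underbrace{0.7^M\,\Omega_{aM}}_{\Phi_3}.
\]
The coefficients of $R^MP^+$ dominate those of every $R_g^MP$ in absolute value. Hence $\Phi$ is a positive vote form, and $\|\Phi\|\le L+2$.

\step{Step 2 (Correctness).}
Fix $E\in\cE$. We show that $\Phi(E)\ge e^{-M}$. By Proposition~\ref{prop:signed}, there is $\theta\ge2^{-O(H)}$, independent of $M$ and $E$, such that
\[
\Phi_2(E)\ge\theta\max_{g\in\mathcal G}R_g(E)^M>0 .
\]
We always have $1/2\le R(E)\le1$. If $B(E)\ge\eta$, then $\Phi_1(E)\ge(\eta/2)2^{-M}$. If $B(E)<\eta$, then $|B(E)|\le0.43$ by~\eqref{eq:B}, so $R(E)\le0.6$ and $\Phi_1(E)\ge-R(E)^M$. In particular, $\Phi_1(E)\ge-0.6^M$ always. By Lemma~\ref{lem:omega}, $\Phi_3(E)\ge-Le^{-M}$ whenever $u>1/40$. There are four cases.
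\begin{enumerate}
\item Suppose that $u\le1/40$. For a nearest flat $U'$ and $g=g_{U'}$, \eqref{eq:B} gives $B_g(E)=B(E\sd U')\ge0.9$. Hence $R_g(E)\ge0.9$, and
\[
\Phi(E)\ge\theta\,0.9^M-0.6^M-L\,0.7^M .
\]
\item Suppose that $u>1/40$ and $w\le\kappa$. Since $0.7e^{-0.08}>0.64$, Lemma~\ref{lem:omega} gives
\[
\Phi(E)\ge0.64^M/d-0.6^M-Le^{-M}.
\]
\item Suppose that $u>1/40$, $w>\kappa$ and $B(E)\ge\eta$. Then
\[
\Phi(E)\ge(\eta/2)2^{-M}-Le^{-M}.
\]
\item Suppose that $u>1/40$, $w>\kappa$ and $B(E)<\eta$. Theorem~\ref{thm:weights} gives $h\in\mathcal H$ with $B_h(E)\ge2\eta$. For $g=2h-1$ we have $B_g=2B_h-B$. So, at $E$,
\[
R_g=R+2B_h(B_h-B)\ge(1+4\eta^2)R .
\]
Once $C_1$ is so large that $\theta(1+4\eta^2)^M\ge2$, we obtain
\[
\Phi(E)\ge R(E)^M-Le^{-M}\ge2^{-M}-Le^{-M}.
\]
\end{enumerate}
The quantities $d$, $L$ and $1/\theta$ are at most $2^{O(H)}$, and $\eta$ is an absolute constant. For large $C_1$, all four bounds therefore exceed $e^{-M}$.

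\step{Step 3 (Sampling and Erasures).}
Apply Lemma~\ref{lem:sample} with $\gamma=e^{-M}/(L+2)$ and $|\cE|\le2^n$. This gives a list of $2^{O(H)}$ recovery sets satisfying (a). Repeat this list $N_0+1$ times, and append the $N_0$ sets of~\cite{LS}. The appended sets cannot overturn the majority, and they satisfy (b) by~\cite[Thm.~9]{LS}. Finally, $m-r\ge2$ implies $N_0\ge2^{(r+1)(m-r-1)}\ge2^{H/2}$. So the list has at most $N_0^{\,C}$ members.
\end{proof}

\begin{remark}
By~\eqref{eq:N}, the decoder uses $n^{O(\min\{r+1,\,m-r\})}$ votes per symbol. This is polynomial in $n$ when either $r$ or $m-r$ is fixed, and it is $n^{O(\log n)}$ in all cases.
\end{remark}

\section{Conclusion}\label{sec:con}
For every binary RM code with $d_{\min}\ge4$, a single round of majority voting attains the unique decoding radius with a number of votes polynomial in that of the quarter-distance decoder of~\cite{LS}. It remains open whether such lists can be given explicitly, and whether $n^{O(1)}$ votes suffice uniformly in $r$. We also do not know the largest radius attainable with minimal recovery sets alone.

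\end{document}
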